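# Semi-Global Extremum Seeking up to an Unknown Bifurcation without Tipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an extremum seeking (ES) controller for an unknown nonlinear plant which is stable only on an unknown region, with no sensor for the distance to its edge. The controller builds a barrier function from the energy of the response to small steps and uses it in a quadratic program (QP) safety filter. We assume a smooth finite-dimensional plant, bounded sublevel sets of the objective, and controllability and observability of the modes that reach the imaginary axis. Started near a safe stable equilibrium with a sufficiently small gain, the undisturbed plant never tips: at every instant it meets all measured constraints and lies in the basin of attraction of its operating point. Every limit point satisfies first-order optimality conditions, even when it is a bifurcation point. If the limit is a nondegenerate optimum at a fold or Hopf point and the filter constant is small, the error is $O(\log t/t)$. On the fold normal form, no tipping-free controller does better than order $1/t$, even with the model. Sufficiently small disturbances are tolerated, and neither controllability nor observability can be dropped.

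## I. Introduction

This paper studies ES when the most dangerous constraint has no sensor. An unknown plant $\dot x=f(x,\theta)$ rests at a stable equilibrium. We tune $\theta$ to lower a measured objective $J$ while keeping measured functions $h_1,\dots,h_m$ positive. At unknown values of $\theta$ the equilibrium disappears or loses stability, and the state may leave for good. The task is to solve

$$\inf J(x,\theta)\quad\text{s.t.}\quad f(x,\theta)=0,\quad h_i(x,\theta)>0,\quad f_x(x,\theta)\text{ Hurwitz},\tag{1}$$

without tipping even once.

Williams, Krstic and Scheinker [1], [2] combined ES with the QP safety filter of [6] and proved semi-global practical stability and practical safety. The underlying flow is also studied in [7]. Later work covers assignable attractivity [3], multiple constraints [4] and logarithmic barriers [5]. All of these ES designs need a measurement of the barrier. The classical theory of ES for dynamic plants [8], [9] assumes stability for every admissible constant input. The recent safe feedback optimizer [10] enforces state constraints at all times, but assumes a known model and a globally exponentially stable equilibrium for every input. These stability assumptions remove the last constraint in (1).

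That constraint is often the active one. Compressors work best near stall [11], power transfer is limited by a fold [12], and process optima can lie at bifurcations [13]. The methods in [12], [13] need a model. Without one, adaptive detection [14] and control-based continuation [15] locate bifurcations by holding the plant at or beyond them with stabilizing feedback. The early-warning literature [16] observes that recovery from perturbations slows down before a transition. We turn this warning into a barrier function. To our knowledge, this gives the first model-free method for (1) with a guarantee against tipping.

The design keeps the washout filter and the QP of [1], and divides the measured barrier by one plus the energy of the washout signal. Under the smoothness, boundedness and visibility assumptions of Section III, this quotient bounds the radius of the basin of attraction from below, up to a constant, whatever the type of bifurcation. For a small gain we prove exact safety and convergence to stationary points. For a small filter constant, we also prove a rate at nondegenerate fold and Hopf optima which is worst-case optimal up to a logarithm. As in [1], the admissible gain depends on the plant. Unlike in [1], the plant must start near a safe equilibrium.

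Two further ideas are borrowed. Quadratic costs that blow up at a stability boundary are used for linear systems in [17], [18]. Measuring steps along the equilibrium manifold comes from arclength continuation [19].

**Notation:** $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $e_i$ are the coordinate vectors. For nonnegative quantities, $a\lesssim a'$ and $a=O(a')$ mean that $a$ is at most a constant times $a'$. We write $a\asymp a'$ if also $a'\lesssim a$. An empty product equals one.

## II. Algorithm Design

The plant and the washout filter are

$$\dot x=f(x,\theta)+d_1(t),\qquad y=g(x,\theta)+d_2(t),\qquad \dot\eta=y-\eta,\tag{2}$$

with $x\in\mathbb R^N$, $\theta\in\mathbb R^n$ and $y\in\mathbb R^p$. The first components of $g$ are $J,h_1,\dots,h_m$, where $m\ge0$. Any others are auxiliary sensors. The disturbance $d=(d_1,d_2)$ is a measurable function of time. The controller does not know $f$, $g$, $N$ or $x$.

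The design constants are $k,c>0$. Round $j=0,1,\dots$ starts from a parameter $\hat\theta_j$ and a margin estimate $\beta_j$, with $\beta_0=k$. Set

$$\sigma_j=\frac{k\beta_j}{j+1},\qquad T_j=\frac{\log(1/\sigma_j)}{k\beta_j}.\tag{3}$$

We omit the index $j$ within a round.

*Probing.* Let $\theta^0=\hat\theta$, and $\theta^l=\hat\theta+\sigma^4e_l$ for $l=1,\dots,n$. For $l=0,\dots,n$ and $i=1,\dots,n$ in turn, hold the input at $\theta^l$ for time $T$, then at $\theta^l+\sigma^7e_i$ on an interval $I_{li}$ of length $T$. Let $y^l$ be the value of $\eta$ at the end of the first hold at $\theta^l$. Compute

$$\hat E^l=\sigma^{-14}\sum_{i=1}^n\int_{I_{li}}|y-\eta|^2dt,\qquad \hat b^l=\frac{y^l_2\cdots y^l_{m+1}}{1+\hat E^l}.\tag{4}$$

Let $\hat G$ have columns $(y^l-y^0)/\sigma^4$, and let $\hat G_J^T$ be its first row. Let $\hat G_b$ have entries $(\hat b^l-\hat b^0)/\sigma^4$. Put $\hat b=\hat b^0$ and $\hat H=I+\hat G^T\hat G$.

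*Update.* The safety filter is

$$v=\hat H^{-1}(-\hat G_J+\lambda\hat G_b),\qquad \lambda=\frac{\max\{\hat G_b^T\hat H^{-1}\hat G_J-c\hat b,\,0\}}{\hat G_b^T\hat H^{-1}\hat G_b},\tag{5}$$

with $\lambda=0$ if $\hat G_b=0$. Then

$$\hat\theta_{j+1}=\hat\theta_j+\tau v,\qquad \tau=\frac{k\hat b^2}{\hat b^2+v^T\hat Hv},\qquad \beta_{j+1}=\hat b.\tag{6}$$

Equation (5) is the filter of [1] in the metric $\hat H$. Near a fold, a small change in $\theta$ moves the equilibrium a long way, and $\hat H$ accounts for this. The factor $\tau$ keeps that displacement below a fraction of the basin radius. We have not tried to optimize the exponents in the probing step.

## III. Assumptions

Write $X=(x,\eta)$, $z=(X,\theta)$ and $F=(f,\,g-\eta)$, so that (2) reads $\dot X=F(z)+d$. Define

$$A(z)=F_X(z),\qquad B(z)=F_\theta(z),\qquad C=[\,0\ \ I\,],$$

so that $CX=\eta$. The eigenvalues of $A$ are those of $f_x$, together with $-1$. The safe set $\mathcal S$ is a connected component of

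$$\{z: F(z)=0,\ A(z)\text{ Hurwitz},\ h_i(z)>0\text{ for all }i\}.$$

It is a manifold of dimension $n$, and it may have several points with the same $\theta$. We minimize $J$ over its closure $\bar{\mathcal S}$.

**Assumption 1 (Smoothness).** $f$ and $g$ are $C^\infty$.

**Assumption 2 (Bounded Levels of $J$).** Every set $\{z\in\mathcal S:J(z)\le\ell\}$ is bounded.

**Assumption 3 (Visibility).** For every $z\in\bar{\mathcal S}$ and $\omega\in\mathbb R$:

1. $[\,\mathrm i\omega I-f_x\ \ \ f_\theta\,]$ has rank $N$;
2. $[\,\mathrm i\omega I-f_x^T\ \ \ g_x^T\,]$ has rank $N$.

These assumptions hold throughout Sections IV and V. Assumption 3 is automatic wherever $f_x$ is Hurwitz. The triangular form of $A$ carries both rank conditions over to $(A,B,C)$. On $\bar{\mathcal S}$ no eigenvalue has positive real part, so the Hautus test [21] shows that $(A,B)$ is stabilizable and $(A,C)$ is detectable there. In particular, $\{F=0\}$ is a manifold near $\bar{\mathcal S}$, with tangent space $\ker[A\ B]$.

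**Remark 1.** Assumption 3 is generic when $p\ge n$. Failure of its second condition at $\omega=0$ has codimension $p+1$ among matrices. Failure at some $\omega\ne0$ has codimension at least $2p+1$, since it imposes $2N+2p$ independent real equations, while $\omega$ and the complex eigendirection supply $2N-1$ parameters. For the first condition the counts are $n+1$ and $2n+1$. Including the equation $f=0$, the bad 1-jets form a semialgebraic set of codimension greater than $N+n$, the dimension of the domain. By Thom's transversality theorem [22], the jet of a generic $(f,g)$ misses such a set.

A closed-loop solution on $[0,\infty)$ is **tipping-free** if the following holds for every $t$. When the input is frozen at $\theta(t)$, the undisturbed solution from $X(t)$ keeps all $h_i$ positive and converges to an equilibrium in $\mathcal S$. Thus $h_i(z(t))>0$ for all $t$, and the controller can be stopped safely at any moment.

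A point $z\in\bar{\mathcal S}$ is **stationary** if there are $\mu_0,\dots,\mu_m\ge0$ and a real matrix $Z$, not all zero, such that

$$\mu_0\,dJ-\sum_{i=1}^m\mu_i\,dh_i+\operatorname{tr}(Z\,dA)=0\quad\text{on }\ker[A\ B].\tag{7}$$

Here $\mu_ih_i(z)=0$ for $i\ge1$. The matrix $Z$ must commute with $A$, vanish on the stable subspace of $A$, and have only real nonnegative eigenvalues.

At a point of $\mathcal S$, this says that $J$ has zero gradient along $\mathcal S$. If the eigenvalues $s_l$ on the imaginary axis are simple, then $Z$ is a nonnegative combination of their spectral projectors, and $\operatorname{tr}(Z\,dA)=\sum_l\zeta_l\,d\operatorname{Re}s_l$ with $\zeta_l\ge0$. In that case (7) is exactly the Fritz John condition for the constraints $h_i\ge0$ and $\operatorname{Re}s_l\le0$. It is the KKT condition under the usual constraint qualification. At multiple eigenvalues, (7) is a necessary condition of the kind studied in [20], though it need not be the sharpest one.

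## IV. Properties of the Exact Barrier

We first study the quantity that (4) estimates. At any $z$ with $A$ Hurwitz and all $h_i>0$, define

$$E=\int_0^\infty\|Ce^{At}B\|_F^2\,dt,\qquad W=1+E,\qquad b=\frac{h_1\cdots h_m}{W}.\tag{8}$$

Let $L,P,Q$ solve

$$A^TL+LA=-I,\qquad A^TP+PA=-C^TC,\qquad AQ+QA^T=-BB^T.$$

Their integral representations give $E=\operatorname{tr}(B^TPB)$ and $\operatorname{tr}Q=\operatorname{tr}(B^TLB)$. For symmetric $M$, the same representation gives

$$A^TY+YA=-M\ \Longrightarrow\ \|Y\|\le\|L\|\,\|M\|.\tag{9}$$

The identity $|e|^2=-2e^TLAe$ yields $\|A^{-1}\|\le2\|L\|$ and $L\succeq I/(2\|A\|)$.

Fix a level $\ell$ and the compact set $\Omega=\{z\in\bar{\mathcal S}:J\le\ell+2\}$. Constants in this section depend only on the plant and $\ell$, so they are uniform up to the stability boundary. Since the $h_i$ are bounded on $\Omega$,

$$Wb\lesssim\min\{1,h_1,\dots,h_m\}\quad\text{on }\Omega\cap\mathcal S.\tag{10}$$

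**Lemma 1 (Measured Stability Margin).** *For $z\in\Omega\cap\mathcal S$ we have $\|L(z)\|\asymp W(z)$. There is $\rho_0>0$ such that the following hold on the ball $\mathcal B(z)=\{z':|z'-z|\le\rho_0b(z)\}$:*

1. *$A$ is Hurwitz and $\|L\|\lesssim W(z)$;*
2. *$h_i$, $W$ and $b$ are comparable to their values at $z$;*
3. *$|Db|\lesssim1$ and $\|D^2b\|\lesssim1/b(z)$.*

*Moreover, $b(z)\to0$ as $z$ approaches $\Omega\setminus\mathcal S$.*

*Proof.* The bound $W\lesssim\|L\|$ follows from (9) and $\|L\|\gtrsim1$.

For the converse, take a point of $\Omega$ and choose $K_c,K_o$ that make $A+BK_c$ and $A+K_oC$ Hurwitz on a compact neighborhood of it. Finitely many such neighborhoods cover $\Omega$. Let $R,R_c,R_o$ be the resolvents of $A$, $A+BK_c$ and $A+K_oC$. Combining $R=R_c-RBK_cR_c$ with $R=R_o-R_oK_oCR$ gives

$$R=R_c-R_oBK_cR_c+R_oK_o\,(CRB)\,K_cR_c.$$

On the imaginary axis, $R_c$ and $R_o$ are uniformly bounded and have uniformly bounded square integrals. By Plancherel's theorem, the square integrals of $R$ and $CRB$ in the Frobenius norm are $2\pi\operatorname{tr}L$ and $2\pi E$. Hence $\operatorname{tr}L\lesssim1+E$.

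For small $\rho_0$ and $z'\in\mathcal B(z)$, (10) now gives $h_i(z')\asymp h_i(z)$ and

$$A(z')^TL(z)+L(z)A(z')\preceq-I/2.$$

So $A(z')$ is Hurwitz and $L(z')\preceq2L(z)$. Differentiating the equation for $P$ twice and applying (9) gives $|DW|\lesssim W(z)^2$ and $\|D^2W\|\lesssim W(z)^3$ on the ball. For small $\rho_0$, the first bound implies $W(z')\asymp W(z)$. By (10), $|D\log b|\lesssim1/b$ and $\|D^2\log b\|\lesssim1/b^2$, which proves item 3.

Finally, at a point of $\Omega\setminus\mathcal S$ either $A$ is not Hurwitz or some $h_i$ vanishes. Its distance from $z$ therefore exceeds $\rho_0b(z)$. ∎

Next we relate parameter steps to motion along $\mathcal S$. For $z\in\mathcal S$ and $u\in\mathbb R^n$, put

$$\Gamma u=(-A^{-1}Bu,\,u),\qquad G=-CA^{-1}B,\qquad \langle u,u'\rangle_z=u^T(I+G^TG)u'.$$

The range of $\Gamma$ is the tangent space, and $Gu=Dg\,\Gamma u$ is the steady-state sensitivity of the output. Let $|\cdot|_z$ be the norm of this inner product. From now on, gradients are defined by $\langle\nabla\varphi,u\rangle_z=D\varphi\,\Gamma u$.

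Detectability and compactness give $|\xi|\lesssim|A\xi|+|C\xi|$ on $\Omega$. Taking $\xi=-A^{-1}Bu$, we obtain

$$|u|\le|u|_z\asymp|\Gamma u|\lesssim W|u|\quad\text{on }\Omega\cap\mathcal S.\tag{11}$$

In particular, $|\nabla J|_z\lesssim1$ and $|\nabla b|_z\lesssim1$.

**Lemma 2 (Parameter Steps).** *There is $\rho_1>0$ with the following property. Let $z=(X,\theta)\in\mathcal S$ with $J(z)\le\ell+1$. For $|u|_z\le\rho_1b(z)$ there is an equilibrium $z[u]\in\Omega\cap\mathcal S\cap\mathcal B(z)$ with parameter $\theta+u$. It is $O(W)$-Lipschitz in $u$, and $|z[u]-z|\lesssim|u|_z$. If $|D\varphi|+\|D^2\varphi\|\le\Lambda$ on $\mathcal B(z)$, then*

$$\varphi(z[u])=\varphi(z)+\langle\nabla\varphi,u\rangle_z+O\big((W|\nabla\varphi|_z+\Lambda)\,|u|_z^2\big).\tag{12}$$

*Proof.* Consider the map

$$\xi\mapsto\xi-A^{-1}F(X+\xi,\theta+u)=-A^{-1}Bu+O\big(W(|\xi|^2+|u|^2)\big).$$

Take a ball whose radius is a sufficiently large fixed multiple of $\rho_1b$. By (10) and (11), for small $\rho_1$ the map preserves this ball and has Lipschitz constant $O(\rho_1)$. Its fixed point defines $z[u]$, and the display gives

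$$|z[u]-z|\lesssim|u|_z,\qquad z[u]-z=\Gamma u+O(W|u|_z^2).$$

For small $\rho_1$, the point $z[u]$ lies in $\mathcal B(z)$ and has $J\le\ell+2$. It depends continuously on $u$, so it lies in $\mathcal S$. Implicit differentiation gives the Lipschitz bound.

Now write $z[u]-z=\Gamma u'+r$, with $r$ orthogonal to $\ker[A\ B]$. Since $F$ vanishes at both points, $[A\ B]r=O(|u|_z^2)$. The matrix $[A\ B]$ has full row rank on the compact set $\Omega$, so $|r|\lesssim|u|_z^2$. It follows that $|u'-u|_z\lesssim W|u|_z^2$. Taylor's formula gives (12). ∎

In (12), the large factor $W$ multiplies only the gradient of $\varphi$. This is what will keep $J$ decreasing near a fold. The next lemma identifies the points where the filter can come to rest.

**Lemma 3 (Stationarity).** *Suppose that $z_j\in\Omega\cap\mathcal S$ converge to $\bar z$, and that $\lambda_j\ge0$ satisfy*

$$|\nabla J-\lambda_j\nabla b|_{z_j}\to0,\qquad \lambda_jb(z_j)\to0.$$

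*Then $\bar z$ is stationary. Also, every local minimizer of $J$ on $\bar{\mathcal S}$ is stationary.*

*Proof.* Differentiating the equation for $P$ and pairing with $Q$ gives

$$dE=2\operatorname{tr}(QP\,dA)+2\operatorname{tr}(B^TP\,dB).$$

At $z_j$, put $\varepsilon_j=\lambda_jb$, $\mu_{ij}=\varepsilon_j/h_i$ and $Z_j=2\varepsilon_jQP/W$. Since $\|P\|,\|Q\|\lesssim W$,

$$dJ-\lambda_j\,db=dJ-\sum_i\mu_{ij}\,dh_i+\operatorname{tr}(Z_j\,dA)+O(\varepsilon_j).$$

We have $\mu_{ij}h_i\to0$. The eigenvalues of $Z_j$ are real and nonnegative because $P,Q\succeq0$. The identity

$$AQP-QPA=QC^TC-BB^TP$$

shows that $AZ_j-Z_jA=O(\varepsilon_j)$.

Let $\Pi_j$ be the spectral projector of $A(z_j)$ for the eigenvalues that converge to stable eigenvalues of $A(\bar z)$. For some $\gamma>0$ and all large $j$, we have $\|e^{A(z_j)t}\Pi_j\|=O(e^{-2\gamma t})$ and $\|e^{A(z_j)t}\|=O(e^{\gamma t})$, with constants that may depend on $\bar z$ but not on $j$. The integral for $P$ then gives $P\Pi_j=O(1)$, so $Z_j\Pi_j=O(\varepsilon_j)$.

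Divide $(1,\mu_{1j},\dots,\mu_{mj},Z_j)$ by its norm, which is at least one, and take a convergent subsequence. The tangent spaces converge, so by (11) the limit satisfies (7) and all its side conditions.

Now let $\bar z$ be a local minimizer and take $\ell\ge J(\bar z)$. Minimize $J+|z-\bar z|^2-\varepsilon\log b$ over the part of $\mathcal S$ in a small closed ball about $\bar z$. Lemma 1 shows that the minimum is attained. Since $b$ is bounded and $\bar z\in\bar{\mathcal S}$, the minimizers tend to $\bar z$ as $\varepsilon\to0$. They satisfy the hypotheses of the first part with $\lambda=\varepsilon/b$. ∎

## V. Safe Extremum Seeking of Dynamic Plants

We analyze one hold, then one round, and then the whole solution. Constants may now also depend on $c$, but not on $k$ or $j$. We call $d$ **admissible** if $|d(t)|\le\sigma_j^{13}$ during round $j$. In particular, $d=0$ is admissible. Persistent disturbances are treated in Theorem 10.

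**Lemma 4 (One Hold).** *There is $\rho_2>0$ with the following property. Let $z=(\bar X,\theta)\in\Omega\cap\mathcal S$, hold the input at $\theta$, and put $e=X-\bar X$. Suppose that $|e(0)|\le r$, $|d|\le\nu$ and $r+W\nu\le\rho_2b$. Then*

$$|e(t)|\lesssim W^{1/2}\big(re^{-t/(4\|L\|)}+W\nu\big),\qquad \int_0^t|e|^2\lesssim Wr^2+W^2\nu^2t,\tag{13}$$

*and the solution is tipping-free.*

*Proof.* Let $V=e^TLe$. As long as $|e|$ and $|Le|$ stay below a suitable fixed constant,

$$\dot V\le-|e|^2+O(|Le|\,|e|^2)+2\|L\|\,|e|\,\nu\le-\tfrac12|e|^2+4\|L\|^2\nu^2.$$

This gives the integral bound, and

$$V(t)\le\|L\|r^2e^{-t/(2\|L\|)}+8\|L\|^3\nu^2.$$

Since $|e|^2\lesssim V$, the pointwise bound follows. By (10),

$$|Le|\le(\|L\|V)^{1/2}\lesssim W(r+W\nu)\lesssim\rho_2,\qquad |e|\lesssim\rho_2\min\{1,h_1(z),\dots,h_m(z)\}.$$

For small $\rho_2$, these bounds persist for all time, and each $h_i$ stays above $h_i(z)/2$. They remain valid if $d$ is switched off at any moment, and $V$ then decays exponentially. ∎

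We say that round $j$ is **well started** if there is $z_j=(X_j,\hat\theta_j)\in\mathcal S$ such that, with $b_j=b(z_j)$,

$$J(z_j)\le\ell+1,\qquad 0<\beta_j\le2b_j,\qquad |X-X_j|\le\rho_2b_j/2\ \text{ at the start of the round}.$$

**Lemma 5 (Estimation).** *Let $k$ be sufficiently small and $d$ admissible. In a well started round, Lemma 4 applies to every hold. Moreover, at $z=z_j$,*

$$|\hat b-b|\lesssim\sigma^5,\qquad \|\hat G-G\|\lesssim\sigma,\qquad |\hat G_b^T-Db\,\Gamma|\lesssim\sigma.\tag{14}$$

*Proof.* We have $\sigma\le2kb$ and $Wb\lesssim1$. So for small $k$,

$$\sigma\le1/2,\qquad W\le1/\sigma,\qquad 1/b\le1/\sigma,\qquad T\le\sigma^{-2}.$$

On $\mathcal B(z)$ we also have $T/\|L\|\gtrsim k^{-1}\log(1/\sigma)$, and hence $e^{-T/(4\|L\|)}\le\sigma^{13}$.

*Holds.* Each input is $\hat\theta+u$ with $|u|\le2\sigma^4$. Its equilibrium $z[u]$ exists and is within $O(\sigma^3)$ of $z$. Lemma 4, with $\nu=\sigma^{13}$, applies to the first hold. Any hold to which it applies ends with an error

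$$O(W^{3/2}\sigma^{13})=O(W\sigma^{12})=O(\sigma^{11}).$$

The next hold therefore starts with $r=O(\sigma^3)$, and Lemma 4 applies again. In particular, $y^l=g(z')+O(\sigma^{11})$, where $z'$ is the equilibrium for $\theta^l$.

*Energy.* Put $a=\sigma^7$, identify $I_{li}$ with $[0,T]$, and let primes denote values at $z'$. This hold starts with $r\lesssim Wa\le\sigma^6$, so (13) gives $|z(t)-z'|\lesssim\sigma^5$. Since $\theta$ is constant, $q(t)=F(z(t))$ satisfies

$$\dot q=A(z(t))(q+d)=A'q+O(\sigma^5|q|+\nu),$$

$$q(0)=a\big(B'e_i+O(W\sigma^5)\big),\qquad q(T)=O(\sigma^{11}).$$

It follows that $\frac d{dt}(q^TL'q)\le-\frac12|q|^2+O(W^2\nu^2)$. Integration and the Cauchy–Schwarz inequality give

$$\int_0^T|q|^2\lesssim Wa^2,\qquad \nu\int_0^T|q|\lesssim W^{1/2}\sigma^5a^2.$$

Using these bounds, integrate

$$\frac d{dt}(q^TP'q)=-|Cq|^2+O(W\sigma^5|q|^2+W\nu|q|)$$

to obtain

$$a^{-2}\int_0^T|Cq|^2=e_i^TB'^TP'B'e_i+O(W^2\sigma^5).$$

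The measured signal is $y-\eta=C(q+d)$. Replacing $Cq$ by it changes the integral by $O(\nu\int|q|+\nu^2T)$, which fits in the same error. Summing over $i$ gives $\hat E^l=E(z')+O(W^2\sigma^5)$. Since $W\sigma^5$ is small, $\hat b^l=b(z')+O(\sigma^5)$.

*Differences.* Apply (12) to $b$ and to the components of $g$, with $u=\sigma^4e_l$. The remainder is $O(b^{-1}W^2\sigma^8)=O(\sigma^5)$. Dividing by $\sigma^4$ proves (14). ∎

**Lemma 6 (One Step).** *Under the hypotheses of Lemma 5, the point $z_{j+1}:=z_j[\tau v]$ is defined. With $z=z_j$ and $\Delta_j=|v|_z^2+c\lambda b_j$,*

$$\Delta_j\lesssim1,\qquad |z_{j+1}-z_j|\lesssim\tau|v|_z\lesssim kb_j,\tag{15}$$

$$|v+\nabla J-\lambda\nabla b|_z\lesssim\sigma(1+\lambda)\lesssim1/(j+1),\tag{16}$$

$$b_{j+1}\ge(1-2c\tau)b_j,\qquad\text{and}\quad b_{j+1}\le(1-c\tau/2)b_j\ \text{ if }\lambda>0,\tag{17}$$

$$J(z_{j+1})\le J(z_j)-\tfrac12\tau\Delta_j+k^2/(j+1)^2.\tag{18}$$

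*Proof.* By (14), $\hat b=b(1+O(k))>0$ and

$$u^T\hat Hu'=\langle u,u'\rangle_z+O(\sigma|u|_z|u'|_z).$$

The filter (5) satisfies $\hat Hv=-\hat G_J+\lambda\hat G_b$. It also satisfies $\hat G_b^Tv\ge-c\hat b$, with equality if $\lambda>0$. Hence

$$v^T\hat Hv+c\lambda\hat b=-\hat G_J^Tv=-\langle\nabla J,v\rangle_z+O(\sigma|v|_z).\tag{19}$$

The right side is $O(|v|_z)$, so $|v|_z\lesssim1$ and $\lambda b\lesssim1$. Substituting (14) in the equation for $\hat Hv$ gives the first bound in (16). The second follows from $\sigma\le2kb/(j+1)$.

The definition of $\tau$ gives

$$\tau\le k,\qquad \tau|v|_z\lesssim kb,\qquad \tau|v|_z^2\lesssim kb^2.\tag{20}$$

So Lemma 2 applies, and (15) holds. Taking $\varphi=b$ in (12) yields

$$b_{j+1}=b+\tau\hat G_b^Tv+O(\tau\sigma+\tau^2|v|_z^2/b)=b+\tau\hat G_b^Tv+O(k\tau b).$$

This proves (17) for small $k$.

Finally take $\varphi=J$. By (16), $|\nabla J|_z\lesssim|v|_z+\lambda+\sigma$. By (10) and (20), the remainder in (12) is therefore of order

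$$(W|v|_z+W\lambda+1)\,\tau^2|v|_z^2\lesssim k\tau\big(|v|_z^2+\lambda b\big).$$

Together with (19), this gives

$$J(z_{j+1})\le J(z_j)-(1-O(k))\tau\Delta_j+O(\tau\sigma|v|_z).$$

Young's inequality and $\tau\sigma^2\lesssim k^3/(j+1)^2$ yield (18). ∎

We can now state the main results.

**Theorem 7 (Semi-Global Safety without Tipping).** *Let Assumptions 1–3 hold. For every compact $\mathcal D\subset\mathcal S$ and every $c>0$, there exist $k^*,r^*>0$ with the following property. If $k\in(0,k^*)$, $(X_0,\hat\theta_0)\in\mathcal D$, $|X(0)-X_0|\le r^*$ and $d$ is admissible, then the solution of (2)–(6) exists on $[0,\infty)$ and is tipping-free.*

*Proof.* Take $\ell=\max_{\mathcal D}J$ and $r^*=\frac12\rho_2\min_{\mathcal D}b$. Round $0$ is well started for small $k$.

Suppose that rounds $0,\dots,j$ are well started. By (18), $J(z_{j+1})\le\ell+2k^2\le\ell+1$. By (14), (15) and Lemma 1, both $\beta_{j+1}$ and $b_{j+1}$ equal $b_j(1+O(k))$. Hence

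$$b_{j+1}/2\le\beta_{j+1}\le2b_{j+1}.\tag{21}$$

At the end of round $j$,

$$|X-X_{j+1}|\lesssim\sigma_j^3+\tau_j|v_j|_{z_j}\lesssim kb_{j+1}.\tag{22}$$

All constants are independent of $j$, so a single choice of $k^*$ makes every round well started. Lemma 5 shows that every hold is tipping-free. The times $T_j$ are bounded away from zero, so the rounds cover $[0,\infty)$. ∎

We also take $k^*\le1/(8c)$ from here on.

**Theorem 8 (Convergence).** *Every solution in Theorem 7 is bounded, $J(z(t))$ converges, and every limit point of $z(t)$ is stationary. If the stationary points are isolated, then $z(t)$ converges to one of them. If there is only one, then it is the global minimizer of $J$ on $\bar{\mathcal S}$.*

*Proof.* By (18), $J(z_j)$ converges and $\sum\tau_j\Delta_j<\infty$. In particular, $\delta_j:=\tau_j|v_j|_{z_j}\to0$.

We claim that $\sum\tau_j=\infty$. Otherwise (17) bounds $b_j$ away from zero. Then (6) and (15) bound $\tau_j$ away from zero, a contradiction.

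Suppose that a limit point $\bar z$ of $(z_j)$ is not stationary. By (16) and Lemma 3, there are a neighborhood $U$ of $\bar z$ and $\epsilon>0$ such that $\Delta_j\ge\epsilon$ whenever $j$ is large and $z_j\in U$. Thus $\sum_{z_j\in U}\tau_j<\infty$. By (15), the steps that start in $U$ have finite total length. The sequence returns arbitrarily close to $\bar z$, so it eventually stays in $U$. This contradicts $\sum\tau_j=\infty$.

By (13), (22) and the proof of Lemma 5, during round $j\ge1$ we have

$$|z(t)-z_j|\lesssim W(z_j)^{1/2}\big(\delta_{j-1}+\sigma_{j-1}^3+\sigma_j^3\big)\lesssim\delta_{j-1}^{1/2}+\sigma_{j-1}^2+\sigma_j^2.$$

The last step uses $W(z_j)\delta_{j-1}\lesssim1$. The right side tends to zero, so the conclusions for $z_j$ pass to $z(t)$.

Since the steps tend to zero, the limit set is connected. It is a single point if the stationary points are isolated. Finally, a global minimizer exists by Assumption 2, and it is stationary by Lemma 3. ∎

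To state a rate, consider $z^*\in\bar{\mathcal S}$ with all $h_i(z^*)>0$. Suppose that the imaginary axis contains exactly one simple eigenvalue of $A(z^*)$, at zero, or exactly one simple conjugate pair. Let $\alpha(z)$ be minus its real part, which is smooth near $z^*$. We call $z^*$ a **nondegenerate boundary optimum** if:

- $dJ=\mu\,d\alpha\ne0$ on $\ker[A\ B]$ for some $\mu>0$;
- the restriction of $J$ to $\{F=0,\ \alpha=0\}$ has positive definite Hessian at $z^*$.

These are the usual strict complementarity and second-order conditions.

**Theorem 9 (Rate at a Fold or Hopf Point).** *Let $z^*$ be a nondegenerate boundary optimum. There is $c^*>0$ such that, for $c\in(0,c^*)$, every solution in Theorem 7 that converges to $z^*$ satisfies*

$$|z(t)-z^*|=O(\log t/t)\quad\text{as }t\to\infty.$$

*Proof.* In this proof, implied constants may depend on $k$ and on the solution.

*Local geometry.* Near $z^*$, write $Ce^{At}B$ as $\sum_le^{s_lt}C\Pi_lB$ plus a uniformly exponentially decaying term. Here $s_l$ are the one or two critical eigenvalues and $\Pi_l$ are their projectors. Integration gives

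$$E=\frac1{2\alpha}\sum_l\|C\Pi_lB\|_F^2+(\text{a function smooth near }z^*).$$

By Assumption 3, $C\Pi_lB\ne0$. So $b$ equals $\alpha$ times a smooth positive function, and it extends smoothly across $\alpha=0$. The metric also extends smoothly: on tangent vectors $(\xi,u)$ it is $|u|^2+|C\xi|^2$, which is positive definite by detectability. At $z^*$ we then have $\nabla J=\lambda^*\nabla b\ne0$, with $\lambda^*>0$.

By the implicit function theorem, $\{F=0\}$ has coordinates $(b,\zeta)$ centered at $z^*$ in which $\zeta=0$ locally minimizes $J$ at each fixed $b$. Let $\psi(b)$ be this minimum, and put $\Psi=J-\psi(b)$. Let $w$ be the component of $\nabla J$ orthogonal to $\nabla b$. It is also the corresponding component of $\nabla\Psi$. The Hessian condition gives

$$\Psi\asymp|\zeta|^2,\qquad |\nabla\Psi|_z\asymp|w|_z\asymp|\zeta|.$$

Thus $|w|_z^2\ge\kappa\Psi$ near $z^*$, for some $\kappa>0$ that depends only on the plant and $z^*$. Set $c^*=\kappa/8$.

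*The steps stay long.* For large $j$ we have $\lambda_j>0$. Otherwise, by (16), $\hat G_b^Tv$ would approach $-\lambda^*|\nabla b|^2_{z^*}<0$ along a subsequence, although $\hat G_b^Tv\ge-c\hat b\to0$. So the constraint is active, and $\langle\nabla b,v\rangle_z=O(b)$. Since $\nabla b$ is bounded away from zero, (15) and (16) give $\lambda=O(1)$. Then (16) gives

$$v=-w+O(b).$$

Apply (12) to $\Psi$, and use (20) and Young's inequality:

$$\Psi_{j+1}\le\Psi_j-\tau|w|_z^2+O(\tau b_j|w|_z+\tau b_j^2)\le(1-\kappa\tau/2)\Psi_j+M\tau b_j^2$$

for some constant $M$. By (17), $b_{j+1}^2\ge(1-4c\tau)b_j^2$. The ratio $R_j=\Psi_j/b_j^2$ therefore satisfies

$$R_{j+1}-R_j\le\frac{\tau\,\big(M-(\kappa/2-4c)R_j\big)}{1-4c\tau}.$$

As $c<\kappa/8$, the sequence $R_j$ is bounded. Hence $|z_j-z^*|=O(b_j)$ and $|v_j|_{z_j}=O(b_j)$. By (6), $\tau_j$ is bounded away from zero.

*Elapsed time.* By (17), $b_{j+1}/b_j$ is eventually bounded by a constant below one. So $j=O(\log(1/b_j))$. By (3) and (21), $T_j=O(b_j^{-1}\log(1/b_j))$. Summing a geometric series shows that every time $t$ in round $j$ obeys the same bound. Thus either $b_j\le1/t$, or $b_j=O(\log t/t)$.

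*Transients.* At stable points near $z^*$, the norm $\|e^{At}\|$ is bounded uniformly in $t\ge0$, because the critical eigenvalues are simple. Each hold in round $j$ starts with $r=O(b_j)$. Variation of constants and the integral bound in (13), with $\nu=\sigma_j^{13}$, give

$$|e(t)|\lesssim r+Wr^2+W^2\nu^2T+\nu T=O(b_j).$$

So $|z(t)-z^*|=O(b_j)$ throughout round $j$. ∎

Under persistent disturbances, safety stays exact and convergence becomes practical.

**Theorem 10 (Persistent Disturbances).** *Fix $\mathcal D,c,k,r^*$ as in Theorem 7, and suppose that $z^*$ is the only stationary point. For every $\delta>0$ there is $\nu^*>0$ such that the following holds for $\nu\in(0,\nu^*)$. At the first $j$ with $\sigma_j^{13}<\nu$, stop the algorithm and hold $\hat\theta_j$ forever. Then, for all initial conditions of Theorem 7 and all $d$ with $|d|\le\nu$, the solution is tipping-free and $\limsup_{t\to\infty}|z(t)-z^*|\le\delta$.*

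*Proof.* The disturbance is admissible in every executed round, and the algorithm stops because $\sigma_j\to0$. By (17) and (21), $\beta_j\ge\frac12b_0(1-2ck)^j$ for $j\ge1$. So the stopping index tends to infinity as $\nu\to0$, uniformly over all solutions. Lemma 4 applies to the last hold, since $\nu\le\sigma_{j-1}^{13}$. That hold is tipping-free, and its asymptotic error is $O(\sigma_{j-1}^{11})$.

It remains to show that $z_j$ approaches $z^*$ uniformly over all solutions. Fix $\epsilon>0$. The compact set $\Omega\cap\{J\ge J(z^*)+\epsilon\}$ contains no stationary point. By Lemma 3 and (16), there are $j_1$ and $\epsilon'>0$, independent of the solution, such that $\Delta_j\ge\epsilon'$ whenever $j\ge j_1$ and $z_j$ lies in this set. Increase $j_1$ so that $\sum_{j\ge j_1}k^2/(j+1)^2\le\epsilon$.

While the iterates from $j_1$ on remain in the set, (18) bounds $\sum\tau_j$ uniformly. Then (17) and (6) bound $b_j$ and $\tau_j$ away from zero uniformly. So the iterates leave the set within a uniformly bounded number of rounds. Afterwards, (18) gives $J(z_j)\le J(z^*)+2\epsilon$. Since $z^*$ is the unique minimizer on the compact set $\Omega$, the result follows. ∎

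## VI. Examples

Throughout this section, $d=0$.

**A fold.** Take $m=0$ and

$$\dot x=\theta_1-x^2,\qquad J=x+\theta_2^2+\dots+\theta_n^2.\tag{23}$$

The stable equilibria are $x=\sqrt{\theta_1}>0$. For constant $\theta_1<0$, the state escapes in finite time. Assumptions 1–3 hold. The origin is the only stationary point, and it is a nondegenerate boundary optimum with $\alpha=2x$. For $n=1$ one finds $E=1/(4x(1+2x))$, so $b\approx4x$ near the fold. For small $c$ and $k$, Theorems 7–9 give $J(z(t))=O(\log t/t)$ without tipping. This rate is optimal up to the logarithm.

**Proposition 11 (Speed Limit).** *Every tipping-free solution of (23) with $x(0)>0$, under any controller, satisfies*

$$J(z(t))\ge x(t)\ge\frac1{t+1/x(0)}.$$

*Proof.* A stable equilibrium must exist for each applied input, so $\theta_1(t)>0$. Hence $\dot x\ge-x^2$, and the comparison principle gives the bound. ∎

**A subcritical Hopf point.** Take $x\in\mathbb C\cong\mathbb R^2$, $\theta\in\mathbb R$, an unknown $\omega\ne0$, and

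$$\dot x=(\theta-1+\mathrm i\omega+|x-\theta|^2)(x-\theta),\qquad J=(\operatorname{Re}x-2)^2.$$

The equilibrium $x=\theta$ is stable for $\theta<1$, with basin radius $\sqrt{1-\theta}$. The steady-state objective $(\theta-2)^2$ shows nothing unusual at $\theta=1$, so following its gradient tips the plant. Assumptions 1–3 hold, and $\theta=1$ is the only stationary point and a nondegenerate boundary optimum. For small $c$ and $k$, the controller converges to it at the rate $O(\log t/t)$ and never crosses it.

**Hidden modes.** Neither half of Assumption 3 can be removed, for this algorithm or any other deterministic one.

**Proposition 12 (Need for Visibility).** *Let a static plant $y=g(\theta)$ satisfy Assumptions 1 and 2. Suppose that a deterministic causal controller, started at a safe $\theta_0$, applies some input $\theta_1\ne\theta_0$ to it. Then, for each of the two conditions in Assumption 3, there is a plant that satisfies this condition and Assumptions 1–2, starts at a safe stable equilibrium, and tips under this controller.*

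*Proof.* Choose an affine function $s$ with $s(\theta_0)=1$ and $s(\theta_1)=-1$. Consider

$$\dot x=s(\theta)-x^2,\qquad y=g(\theta),\qquad x(0)=1,$$

$$\dot x=-s(\theta)x,\qquad y=g(\theta)+xe_1,\qquad x(0)=0.$$

The first plant satisfies condition 1 and the second satisfies condition 2. Both inherit Assumptions 1 and 2. As long as their solutions exist, both produce the same outputs as the static plant. So either the solution escapes, or the controller applies $\theta_1$. Neither plant has a stable equilibrium at $\theta_1$. ∎

## VII. Conclusion

The stability of an unknown plant can be enforced as a safety constraint without a sensor for it, provided that its critical modes are controllable and observable. The response to the dither supplies the barrier. From a safe start and with a small gain, the resulting controller never tips and approaches the stationary points of (1). With a small filter constant, it converges to nondegenerate fold and Hopf optima at a rate within a logarithm of the worst-case limit for controllers that know the model. The admissible gain depends on the plant, and the disturbance level covered by the proof is very small. Finding the best accuracy attainable at a given noise level is left open.
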